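# A Two-Thirds Law for the Newsvendor with Censored Sales Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximin newsvendor models for censored demand summarize the sales at each of $M$ inventory levels by a censoring probability and $\ell$ moments. We determine how far these models can be improved by adding moments, adding levels, and choosing each level in light of the earlier ones. The statistics are assumed exact, demand is arbitrary, and orders and levels lie in a bounded range. Up to a factor $C^M$, where $C$ depends only on the cost-to-revenue ratio, the minimax regret is $\ell^{-e_M}$ with
$$e_M=\tfrac23M+\tfrac29\big(1-(-\tfrac12)^M\big).$$
The lower bound holds for every policy that uses these statistics, including randomized ones. The maximin order attains it when the levels are chosen by an explicit sequential rule. Thus, for large $\ell$ and in the long run, each level divides the regret by $\Theta(\ell^{2/3})$. Levels fixed in advance give only $\Theta(1/(M\ell))$.

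**Keywords:** newsvendor, censored demand, moment ambiguity, minimax regret, lower bounds.

## 1 Introduction

A firm that stocks $k$ units observes the sales $\min(D,k)$ and not the demand $D$. The paper *Data-Driven Distributionally Robust Newsvendor Models with Censored Demand* (henceforth DRCD) adapts the maximin model of Scarf (1958) to this situation. Its ambiguity set is built from censoring probabilities and sales moments at $M$ levels. DRCD suggests three ways to make that set more informative: more levels, higher moments, and levels generated sequentially. It does not bound the profit lost relative to a firm that knows the demand distribution.

We find the smallest such loss that the three devices can achieve together. To isolate the cost of summarizing sales by moments, we take the large-sample limit in which the statistics are exact.

### 1.1 Contributions

1. **A Lower Bound for All Policies**: However the $M$ levels and the final order are chosen from these statistics, the worst-case regret is at least $C^{-M}\ell^{-e_M}$ (Theorem 1). The exponents begin $1,\frac32,\frac94,\frac{23}8$.

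2. **A Matching Policy**: A deterministic rule for the levels, followed by the maximin order, has regret at most $C^M\ell^{-e_M}$ (Theorem 2). The constant does not depend on $M$ or $\ell$, and there is no logarithmic gap. The constant is large, so this bound is informative only for large $\ell$.

3. **Technical Contributions**: The lower bound uses a moment-preserving perturbation that can be repeated indefinitely on nested, lopsided intervals. The upper bound uses a compensation between successive levels. If one level overshoots the optimal order, then either the next one is correspondingly more accurate or the probability mass still in doubt collapses.

#### 1.1.1 The Newsvendor with Censored Demand.

Huh & Rusmevichientong (2009) and Besbes & Muharremoglu (2013) study learning from individual censored observations. Hssaine & Sinclair (2024) characterize the regret caused by the unobserved tail beyond the largest historical level. Kumar & Mouchtaki (2026) compute worst-case regrets of data-driven rules under censoring. In our model there is no sampling error and the whole order range can be observed, so the regret comes entirely from the moment summary.

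#### 1.1.2 Limits of Moment Information.

Bounds on a distribution function from its moments go back to Chebyshev, Markov and Stieltjes (Karlin & Studden, 1966). Perakis & Roels (2008) study newsvendor regret under low-order information. Kong & Valiant (2017) show that $\ell$ moments determine a distribution on an interval to Wasserstein distance $\Theta(1/\ell)$. Cristi et al. (2026) show that on unbounded supports even all moments may be useless to a newsvendor.

The closest construction to ours is that of Megow et al. (2026). They use duality and Bernstein's inequality to move an atom while preserving moments, and one step of our lower bound uses the same mechanism. All of these works concern a single set of moments. We know of no earlier tight bound for moments collected at sequentially chosen censoring levels.

Our adversary is a resisting oracle in the sense of Nemirovski & Yudin (1983). The polynomial kernels are of Jackson type (DeVore & Lorentz, 1993), and bounding an optimum by averaging against a polynomial density is an idea of Lasserre (2011).

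## 2 Background and Baseline Model

Let the unit revenue and cost satisfy $0<c<r$, and put $\rho=1-c/r$. Demand has an unknown law $\mu$, which may be any probability measure on $\mathbb R_+$. Orders and censoring levels lie in $[0,1]$. Write $G_\mu(x)=\mu[0,x)$ and $F_\mu(x)=\mu[0,x]$, and call $x$ a $\tau$-quantile if $G_\mu(x)\le\tau\le F_\mu(x)$. The expected profit is
$$\pi_\mu(q)=r\,\mathbb E\min(D,q)-cq=r\int_0^q\big(\rho-G_\mu(x)\big)\,dx,$$
and the regret of $q$ is $\max_{[0,1]}\pi_\mu-\pi_\mu(q)$.

*Testing* a level $k$ returns the report
$$G_\mu(k),\quad \mathbb E\min(D,k),\quad\dots,\quad\mathbb E\min(D,k)^\ell .$$
Equivalently, it returns $\int_{[0,k)}P\,d\mu$ for every polynomial $P$ of degree at most $\ell$. A law is *compatible* if it agrees with all reports received so far. A *maximin order* $\hat q$ maximizes
$$V(q)=\inf\{\pi_\nu(q):\nu\text{ compatible}\}$$
over $[0,1]$. For $\ell=2$ this is model (4) of DRCD with confidence intervals of zero width.

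Call a level *known* if it is $0$ or has been tested. All compatible laws have the same profit at a known level, so
$$\pi_\mu(\hat q)\ge V(\hat q)\ge V(k)=\pi_\mu(k)\qquad\text{for every known }k. \tag{1}$$

A *policy* tests at most $M$ levels and then chooses an order. It may randomize, and each choice may depend on the earlier reports. Let $R_M(\ell)$ be the infimum over policies of the worst-case expected regret. Let $R^{\rm fix}_M(\ell)$ be the same quantity when all levels must be chosen before any report arrives.

From now on, $C\ge1$ denotes an absolute constant that may change from line to line. Our baseline is a cell-by-cell analogue of the known $1/\ell$ rate.

**Proposition 1.** *For all $M\ge1$ and $\ell\ge2$,*
$$\frac{\min(c,r-c)}{CM\ell}\le R_M^{\rm fix}(\ell)\le\frac{Cr}{M\ell}.$$

### 2.1 The Resolution of $\ell$ Moments

In all lemmas we assume $\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large absolute constant.

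Consider a point $\theta$ inside a closed interval $I\subset\mathbb R$, at distances $d\le d'$ from its two ends. Define its *resolution* as
$$W=\sqrt{dd'}/\ell .$$
We call $(\theta,I)$ a *frame* if $d\ge\ell^{1/3}W$. Note that always $d\le\ell W$. Polynomials of degree $\ell$ on $I$ can separate points near $\theta$ at scale $W$, as the next lemma quantifies.

**Lemma 1.** *In a frame, let $|y-\theta|\le d/2$ and $0<w\le d/24$. There is a polynomial $S$ of degree at most $2\ell W/w-1$ such that $|S(x)|\le\min\{1,w/|x-y|\}$ on $I$, and $|S(x)|\ge1/8$ for $|x-y|\le w$.*

This suggests where the exponent comes from. A new level moves only *one* end of the interval containing the optimal order. The distances from that order to successive levels should therefore obey $d_{t+1}\approx\sqrt{d_td_{t-1}}/\ell$. The corresponding exponents satisfy
$$e_{-1}=e_0=0,\qquad e_{t+1}=1+\tfrac12(e_t+e_{t-1}).$$
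The solution is $e_t=\frac23t+\frac29(1-(-\frac12)^t)$. For $t\ge1$ it satisfies $\frac23t\le e_t\le\frac23t+\frac13\le t$.

## 3 A Lower Bound for Sequential Censoring Levels

**Theorem 1.** *For all $M\ge1$ and $\ell\ge2$,*
$$R_M(\ell)\ge\min(c,r-c)\,C^{-M}\ell^{-e_M}.$$

### 3.1 A Tree of Hard Demand Distributions

The optimal order will be an atom of demand. Around it we place a thin background measure, which absorbs the change in moments when the atom moves.

**Lemma 2.** *There are absolute constants $\epsilon_0\in(0,1)$ and $C_0$ such that every frame carries a probability measure $\lambda$ on $I$ with the following properties.*

1. *The density of $\lambda$ vanishes for $|x-\theta|\le\epsilon_0W$ and is at most $C_0W^3|x-\theta|^{-4}$ elsewhere.*
2. *If $\deg P\le\ell$, $|y-\theta|\le d/2$ and $\zeta=|y-\theta|/W$, then*
$$|P(y)-P(\theta)|\le C_0(\zeta+\zeta^4)\int|P|\,d\lambda .$$

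Fix $\epsilon=\min\{\epsilon_0,1/(40C_0)\}$. A *hard instance* consists of a frame with $I\subset(0,1)$ and $d/d'\ge\epsilon/\ell$, a number $p>0$, and a law $\mu$ on $[0,1]$ such that:

- (H1) the restriction of $\mu$ to $[\theta-\epsilon W,\theta+\epsilon W]$ is $p\delta_\theta$;
- (H2) $p/3\le\rho-G_\mu(\theta)\le2p/3$;
- (H3) $\mu\ge p\lambda/20$.

By (H1) and (H2), the profit falls with slope at least $rp/3$ on both sides of $\theta$. Hence
$$\text{every order outside }I\text{ has regret at least }rpd/3. \tag{2}$$

**Lemma 3.** *Every hard instance has two children, which are hard instances with disjoint intervals contained in $I$. Each child has atom mass $p/2$ and distances $\epsilon W/4$ and $d/4$. Its law differs from $\mu$ by a signed measure on $I$ that annihilates all polynomials of degree at most $\ell$.*

Any level misses one of the two children. The adversary can therefore descend one generation per test.

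## 4 A Matching Maximin Policy

**Theorem 2.** *For all $M\ge1$ and $\ell\ge2$, there is a deterministic rule for testing at most $M$ levels after which every maximin order has regret at most $rC^M\ell^{-e_M}$.*

### 4.1 Selection of the Censoring Levels

Write $G=G_\mu$. First test level $1$. If $G(1)\le\rho$, or if any later test returns $G(k)=\rho$, stop. The level just tested is then optimal, and (1) gives zero regret.

Otherwise maintain a *bracket* $[a,b]$ of known levels with $G(a)<\rho<G(b)$, starting from $[0,1]$. Each test replaces $a$ if $G(k)<\rho$ and replaces $b$ if $G(k)>\rho$. Put
$$u=\rho-G(a),\qquad v=G(b)-\rho,\qquad m=u+v.$$
The bracket contains an optimal order, so (1) gives
$$\text{regret of }\hat q\le r\min(u,v)\,(b-a). \tag{3}$$

The tests are grouped into *phases*. At the start of a phase, let $m_0$ be the current value of $m$ and set $\eta=\ell^{-20}m_0$. Set the target $\tau=\rho-\eta$ if $u\ge v$, and $\tau=\rho+\eta$ otherwise. Each level in the phase is chosen as follows.

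1. If some $k\in[a,b]$ satisfies $|G_\nu(k)-\tau|\le\eta$ for every compatible $\nu$, test it.
2. Otherwise, let $\alpha$ and $\beta$ be the infimum and supremum of the $\tau$-quantiles of compatible laws, and let $\xi=(b-a)/\ell^3$. Alternate between the *upper test* $\min(b,\beta+\xi)$ and the *lower test* $\max(a,\alpha-\xi)$.

A test with $|G(k)-\tau|\le\eta$ *closes* the phase, and a new phase begins. All other tests are *regular*. The rule ends after $M$ tests in total.

Two facts follow directly. First, a closing test reduces whichever of $u,v$ determined $\tau$ from an initial value of at least $m_0/2$ to at most $2\eta$. Hence
$$\text{each closed phase multiplies }uv\text{ by at most }4\ell^{-20}. \tag{4}$$
Second, until the phase closes, $G(a)<\tau-\eta$ and $G(b)>\tau+\eta$. In particular $m>2\eta$, and every $\tau$-quantile of a compatible law lies in $[a,b)$. A regular upper test lies above the true $\tau$-quantiles and replaces $b$. A regular lower test replaces $a$.

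### 4.2 What the Reports Reveal

**Lemma 4.** *In a frame, let $|y-\theta|\le d/2$ and $0\le s\le\ell^{1/4}$. There is a random variable $X$ on $I$, whose density is a polynomial of degree at most $\ell-2$, such that*
$$\mathbb P(|X-y|\ge sW)\le Ce^{-s/C},\qquad \mathbb E\big[|X-y|\,\mathbf 1\{|X-y|\ge sW\}\big]\le CWe^{-s/C}.$$

**Lemma 5.** *Let $a<b$ be known levels with $[a,b]\subset I$ for a frame $(\theta,I)$. Let $\nu,\nu'$ be compatible laws, and put $m=\mu[a,b)$.*

*(a) If $x<z$ lie in $[a,b]$ and within $\ell^{1/4}W$ of $\theta$, then*
$$F_\nu(x)\le G_{\nu'}(z)+Cm\,e^{-(z-x)/(CW)}.$$

*(b) If $N\le\ell^{1/4}$ is a positive integer, $0<s\le N$ and $|z-\theta|\le d/2$, then*
$$\nu\big([a,b)\cap[z+sW,z+4NW]\big)\le Ce^{-\sqrt{Ns}/16}\Big(m+e^{2N}\nu'\big((z,z+4N^3W)\big)\Big).$$
*The same holds with the intervals to the right of $z$ reflected about $z$.*

*(c) Let $X$ have a polynomial density of degree at most $\ell-2$ on $I$, and let $\bar X$ be the point of $[a,b]$ nearest to $X$. Then $\pi_\mu(\hat q)\ge\mathbb E\,\pi_\mu(\bar X)$.*

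Part (b) supplies the compensation. If a compatible law is nearly empty just to the right of $z$, this emptiness is detected at distance about $W/N$ rather than $W$.

### 4.3 Progress Within a Phase

Fix a phase with regular tests $k_1,\dots,k_n$, where $n\ge0$, and fix a $\tau$-quantile $\theta$ of $\mu$. Let $[a_t,b_t]$ and $m_t$ be the bracket and its mass after $t$ of these tests. Put $\Lambda=b_0-a_0$ and $L=\ell^{1/100}$, and define
$$d_{-1}=d_0=\Lambda,\qquad W_t=\frac{\sqrt{d_td_{t-1}}}{\ell},\qquad d_t=\max\Big\{|k_t-\theta|,\frac{W_{t-1}}L\Big\}=j_tW_{t-1}.$$
Thus $j_t$ measures how far $k_t$ overshoots $\theta$ in units of the current resolution.

Let $I_0=[\theta-\Lambda,\theta+\Lambda]$. For $t\ge1$, let $I_t$ extend a distance $d_t$ from $\theta$ on the side of the $t$-th test, and $d_{t-1}$ on the other side. Since the tests alternate, $[a_t,b_t]\subset I_t$. Finally, put
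$$J=\max\{1,j_1,\dots,j_n\},\qquad H_t=\max\{1,\ j_t\min(j_t,j_{t+1})\}.$$

**Lemma 6.** *The following hold.*

*(a) For $0\le t\le n$, $(\theta,I_t)$ is a frame, $d_t\le d_{t-1}$, and $b_t-a_t\le\ell^2W_t$. For $1\le t\le n$, also $j_t\le L$ and $W_t\le\ell^{-1/3}W_{t-1}$.*

*(b) Let $\nu$ be compatible just before $k_t$ is tested, and let $x\in[a_{t-1},b_{t-1}]$ satisfy $|x-\theta|\le W_{t-1}$. If $k_t$ is an upper test, then*
$$G_\nu(x)-\tau\le Cm_{t-1}e^{-j_t/C}.$$
*If it is a lower test, the same bound holds for $\tau-G_\nu(x)$.*

*(c) For $1\le t\le n-3$, $\;m_{t+3}\le Cm_{t-1}e^{-\sqrt{H_t}/C}$.*

*(d) $W_n\le C^{n+1}\Lambda\,\ell^{-e_{n+1}}J^6(m_0/m_n)^{1/20}$.*

## 5 Comparisons with Other Designs

Since $1\le M\le\frac32e_M$, Theorems 1 and 2 combine as follows.

**Corollary 1.** *There is a constant $A$, depending only on $c/r$, such that for all $M\ge1$ and $\ell\ge2$,*
$$r\,(A\ell)^{-e_M}\le R_M(\ell)\le r\,(\ell/A)^{-e_M}.$$

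For fixed $M$ and growing $\ell$, the orders of the minimax regret are:

| Number of levels $M$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Fixed in advance | $\ell^{-1}$ | $\ell^{-1}$ | $\ell^{-1}$ | $\ell^{-1}$ | $\ell^{-1}$ |
| Chosen sequentially | $\ell^{-1}$ | $\ell^{-3/2}$ | $\ell^{-9/4}$ | $\ell^{-23/8}$ | $\ell^{-57/16}$ |

**Remark 1 (Mean and variance).** Bisection on the censoring probability has regret at most $r2^{-M}$. For $\ell=2$, the case treated in DRCD, Theorem 1 therefore gives $R_M(2)=e^{-\Theta(M)}$. Adding any fixed number of moments can improve the base of this exponential, but cannot give faster than geometric convergence in the worst case.

**Remark 2 (Histograms).** Suppose each report were an $\ell$-bin histogram of sales over the current bracket. Testing the top of the bracket would then shrink it by a factor $\ell$, giving regret at most $r\ell^{-M}$. The factor $2/3$ is thus a cost of using moments, and Theorem 1 does not constrain a firm that keeps other statistics.

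**Remark 3 (Continuous demand).** Atoms are not essential to Theorem 1. Convolve the finitely many laws in its proof with the uniform law on $[0,\xi]$, and enlarge each interval $I$ to $I+[0,\xi]$. Convolution preserves the annihilation of polynomials and changes profits by at most $r\xi$. For small $\xi$, sibling intervals remain disjoint, so the bound also holds over laws with densities.

## 6 Conclusion

With exact statistics and a bounded order range, the worst-case value of censored sales moments is now determined up to a constant factor in $\ell$. The maximin order is optimal at this level of precision, provided that the censoring levels are chosen well.

Two questions remain open. One is the best constant per level, particularly for $\ell=2$. The other is the number of observations needed at each level to approach these rates.

## References

Anonymous (n.d.). Data-driven distributionally robust newsvendor models with censored demand. Manuscript. Cited as DRCD.

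Besbes, O. & Muharremoglu, A. (2013). On implications of demand censoring in the newsvendor problem. *Management Science*, 59(6), 1407–1424.

Cristi, A., Russo, M., & Zhang, J. (2026). Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.

DeVore, R. A. & Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Hssaine, C. & Sinclair, S. R. (2024). The data-driven censored newsvendor problem. arXiv:2412.01763.

Huh, W. T. & Rusmevichientong, P. (2009). A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research*, 34(1), 103–123.

Karlin, S. & Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Kong, W. & Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45(5), 2218–2247.

Kumar, R. & Mouchtaki, O. (2026). What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.

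Lasserre, J. B. (2011). A new look at nonnegativity on closed sets and polynomial optimization. *SIAM Journal on Optimization*, 21(3), 864–885.

Megow, N., Stein, C., & Verschae, J. (2026). Distributionally robust search: The power of information and the limits of moments. arXiv:2611.04559.

Nemirovski, A. S. & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Perakis, G. & Roels, G. (2008). Regret in the newsvendor model with partial information. *Operations Research*, 56(1), 188–203.

Scarf, H. (1958). A min-max solution of an inventory problem. *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

## Proof of the Main Results

We use the Hahn–Banach theorem and Bernstein's inequality (DeVore & Lorentz, 1993, Chapter 4). The latter states that a polynomial $Q$ of degree at most $n$ satisfies
$$|Q'(y)|\le\frac{n\max_{[a,b]}|Q|}{\sqrt{(y-a)(b-y)}},\qquad a<y<b .$$

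**Proof of Lemma 1.** Write $I=[y-\sigma,y+\sigma']$ and $Z=\sqrt{\sigma\sigma'}$. Then $\sigma,\sigma'\ge12w$ and $Z\le\frac32\ell W$. Let $n=\lceil Z/(2w)\rceil$, so that $Z/(2w)\le n\le Z/w$.

The Chebyshev polynomial of degree $n$ for the interval $[y-2\sigma,y+2\sigma']$ has the form $T(x)=\pm\cos(n\phi(x))$, where
$$\phi'(x)=\big((x-y+2\sigma)(y+2\sigma'-x)\big)^{-1/2}.$$
For $|x-y|\le12w$ we have $1/(3Z)\le\phi'(x)\le1/Z$, and hence $1/(6w)\le n\phi'(x)\le1/w$. So $n\phi$ increases by more than $\pi$ on $[y-10w,y+10w]$, and $T$ has a zero $x_0$ there.

Put $U(x)=T(x+x_0-y)$. Then $U(y)=0$ and $|U|\le1$ on $I$. For $|x-y|\le w$ we have $|U(x)|=\sin\Delta$ with
$$\frac{|x-y|}{6w}\le\Delta\le\frac{|x-y|}{w}\le1.$$
Since $\frac34\Delta\le\sin\Delta\le\Delta$ on $[0,1]$, the polynomial $S(x)=wU(x)/(x-y)$ has the stated properties. ∎

**Proof of Lemma 2.** Take $S$ from Lemma 1 with $w=W$. The antiderivative of $PS^4$ that vanishes at the left end of $I$ has degree at most $9\ell$, and it is bounded on $I$ by $\int_I|P|S^4$. The geometric mean of the distances from $y$ to the ends of $I$ is at least $\ell W/2$. Bernstein's inequality therefore gives
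$$8^{-4}|P(y)|\le\frac{18}{W}\int_I|P|S^4\,dx .$$
Also,
$$|S(x)|\le\frac{2}{1+|x-y|/W}\le\frac{2(1+\zeta)}{1+|x-\theta|/W}.$$
With $\psi(x)=W^{-1}(1+|x-\theta|/W)^{-4}$, we obtain, for an absolute constant $C_1\ge1$,
$$|P(y)|\le C_1(1+\zeta)^4\int_I|P|\psi\,dx. \tag{5}$$

Let $\epsilon_0=1/(64C_1)$ and $O=[\theta-\epsilon_0W,\theta+\epsilon_0W]$. Applying (5) to the points of $O$ shows that $\int_O|P|\psi\le\frac12\int_I|P|\psi$.

Let $\lambda$ have density proportional to $\psi$ on $I\setminus O$. The normalizing integral lies in $[1/16,1]$. This gives property 1 and
$$|P(y)|\le C(1+\zeta)^4\int|P|\,d\lambda. \tag{6}$$

For $\zeta\ge1$, property 2 follows from (6) at $y$ and at $\theta$. For $\zeta<1$, let $Q(x)=(P(x)-P(\theta))/(x-\theta)$. Then
$$\int|Q|\,d\lambda\le\frac{\int|P|\,d\lambda+|P(\theta)|}{\epsilon_0W}\le\frac CW\int|P|\,d\lambda .$$
Applying (6) to $Q$ gives $|P(y)-P(\theta)|=\zeta W|Q(y)|\le C\zeta\int|P|\,d\lambda$. ∎

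**Proof of Lemma 3.** The right child has center and interval
$$\theta_*=\theta+\epsilon W/2,\qquad I_*=[\theta_*-\epsilon W/4,\ \theta_*+d/4].$$
The left child's center and interval are their reflections about $\theta$. The two intervals are disjoint and lie within $d/2$ of $\theta$. The argument below applies to either child, whose quantities carry a star.

*The frame.* With $\gamma=d/d'\in[\epsilon/\ell,1]$, we have
$$\gamma_*=\frac{\epsilon W}d=\frac{\epsilon}{\ell\sqrt\gamma}\in\Big[\frac\epsilon\ell,\sqrt{\frac\epsilon\ell}\Big].$$
Thus $d_*/W_*=\ell\sqrt{\gamma_*}\ge\sqrt{\epsilon\ell}\ge\ell^{1/3}$. So $(\theta_*,I_*)$ is a frame, and $W_*\le W/\sqrt\ell$.

By property 1 and $|I_*|\le d\le\ell W$,
$$\int\frac{|x-\theta_*|^4}{W^4}\,d\lambda_*\le\frac{C_0W_*^3|I_*|}{W^4}\le\frac{C_0}{\sqrt\ell}\le\Big(\frac\epsilon2\Big)^4.$$
Hence the function $\zeta(x)=|x-\theta|/W$ has norm at most $\epsilon$ in $L^4(\lambda_*)$.

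*The law.* Let $g=\rho-G_\mu(\theta)$ and
$$\chi=\Big(g-\frac p4\Big)\delta_{\theta-\epsilon W}+\frac p2\delta_{\theta_*}+\frac p{40}\lambda_*+\Big(\frac{29p}{40}-g\Big)\delta_{\theta+\epsilon W}.$$
By (H2), this is a positive measure of mass $p$. It satisfies $\int(\zeta+\zeta^4)\,d\chi\le2\epsilon p$. Property 2 gives
$$\Big|\int P\,d\chi-pP(\theta)\Big|\le\frac p{20}\int|P|\,d\lambda\qquad(\deg P\le\ell).$$
By the Hahn–Banach theorem in $L^1(\lambda)$, there is a function $h$ with $|h|\le p/20$ such that $\int Ph\,d\lambda=\int P\,d\chi-pP(\theta)$ for all such $P$. Define
$$\mu_*=(\mu-p\delta_\theta-h\lambda)+\chi .$$
Then $\mu_*-\mu$ is supported on $I$ and annihilates the required polynomials. In particular, $\mu_*$ has mass one.

*The three conditions.* The measure in parentheses is nonnegative by (H1) and (H3), and it vanishes on $[\theta-\epsilon W,\theta+\epsilon W]$. So $\mu_*\ge\chi$, which proves that $\mu_*$ is a law satisfying (H3).

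The interval $[\theta_*-\epsilon W_*,\theta_*+\epsilon W_*]$ lies strictly inside $[\theta-\epsilon W,\theta+\epsilon W]$ and carries no $\lambda_*$-mass. This proves (H1).

Finally, $G_{\mu_*}(\theta_*)$ differs from $G_\mu(\theta)+g-p/4=\rho-p/4$ by at most $p/20+p/40$. Therefore
$$\rho-G_{\mu_*}(\theta_*)\in[7p/40,\,13p/40]\subset[p/6,\,p/3],$$
which is (H2). ∎

**Proof of Theorem 1.** First let $\ell\ge\ell_0$, and put $p=\min(\rho,1-\rho)$. Any frame with $d=d'$ and $I\subset(0,1)$ becomes a hard instance with the law
$$\Big(\rho-\frac p2\Big)\delta_0+p\delta_\theta+\frac p{20}\lambda+\Big(1-\rho-\frac{11p}{20}\Big)\delta_1. \tag{7}$$
Generation 1 consists of two such instances, with $\theta=1/4$ and $\theta=3/4$, and with $d=d'=1/8$. Apply Lemma 3 repeatedly to obtain $2^{M+1}$ instances in generation $M+1$.

Let $d_t$ be the shorter distance in generation $t$, and put $d_0=1/2$. The longer distance is $d_{t-1}/4$, so
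$$d_{t+1}=\frac{\epsilon}{8\ell}\sqrt{d_td_{t-1}}.$$
Induction gives $d_{t+1}\ge\frac18(\epsilon/(8\ell))^{e_t}$.

Consider a deterministic policy. We may assume that it tests exactly $M$ levels. When it tests its $t$-th level $k_t$, move to a child of the current instance whose interval misses $k_t$, and give that child's report. For $t=1$, choose in the same way within generation 1.

Every descendant of the chosen instance gives the same report at $k_t$. Indeed, its law differs by a measure that annihilates polynomials of degree at most $\ell$, and that measure is supported either inside $[0,k_t)$ or outside it.

After the policy orders, move to a child whose interval misses the order. This instance reproduces all $M$ reports. By (2), the regret on it is at least $rp\,2^{-M}d_{M+1}/3$.

Under the uniform distribution on generation $M+1$, every deterministic policy thus has expected regret at least
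$$\frac{rp}{48}\,4^{-M}\Big(\frac\epsilon{8\ell}\Big)^{e_M}.$$
The same follows for randomized policies by conditioning on their randomness. Since $rp=\min(c,r-c)$ and $e_M\le M$, the theorem holds for $\ell\ge\ell_0$. For smaller $\ell$, use $R_M(\ell)\ge R_M(\ell_0)$ and enlarge $C$. ∎

**Proof of Lemma 4.** Suppose $s\ge192$. Put $N=\lfloor s/96\rfloor\ge2$, and take $S$ from Lemma 1 with $w=4NW$. Let $X$ have density proportional to $S^{2N}$ on $I$. Its degree is at most $\ell-2N$. We have
$$\int_IS^{2N}\ge2w\,8^{-2N},\qquad\int_{I\cap\{|x-y|\ge24w\}}|x-y|\,S^{2N}\le(24w)^2\,24^{-2N}.$$
Since $24w\le sW$, the expectation in the lemma is at most $288w\,9^{-N}\le CWe^{-s/C}$. Dividing by $sW$ bounds the probability.

For $s<192$, use the variable constructed for $s=192$. It satisfies $\mathbb E|X-y|\le CW$, so both bounds hold after enlarging $C$. ∎

**Proof of Lemma 5.** The laws $\nu$ and $\nu'$ have the same moments of orders $0,\dots,\ell$ on $[a,b)$. Their functions $G$ agree at $a$ and at $b$. By Fubini's theorem,
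$$\int_a^b(G_\nu-G_{\nu'})\,Q\,dx=0\qquad(\deg Q\le\ell-1). \tag{8}$$

(a) Apply Lemma 4 with $y=(x+z)/2$ and $s=(z-x)/(2W)$, and define $\bar X$ as in (c). By (8), the variable $G_\nu(\bar X)-G_{\nu'}(\bar X)$ has mean zero. It is always at least $-m$. On the event $x<X<z$ it is at least $F_\nu(x)-G_{\nu'}(z)$, a number which is at most $m$. Hence
$$F_\nu(x)-G_{\nu'}(z)\le2m\,\mathbb P(|X-y|\ge sW).$$

(b) Take $S$ from Lemma 1 with $y=z$ and $w=4NW$. With $T_N$ the standard Chebyshev polynomial, put
$$B(x)=\frac{x-z}{w}S(x)^2,\qquad P=1+T_N(1+B).$$
Then $\deg P\le\ell$. On $I$, the polynomial $B$ has the sign of $x-z$, and $|B(x)|\le\min\{1,w/|x-z|\}$.

For $x\le z$, this gives $0\le P\le2$. For $x>z$ we use
$$\cosh(N\sqrt B)\le T_N(1+B)\le\cosh(N\sqrt{2B}),\qquad 0\le B\le1.$$
It follows that $0\le P\le2e^{2N}$ on $I$, and that $P\le4$ when $x-z\ge N^2w=4N^3W$.

On $[z+sW,z+w]$ we have $B\ge s/(256N)$, so $P\ge\frac12e^{\sqrt{Ns}/16}$. The claim now follows from $\int_{[a,b)}P\,d\nu=\int_{[a,b)}P\,d\nu'$. For the reflected statement, replace $B$ by $-B$.

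(c) For every compatible $\nu$,
$$\mathbb E\,\pi_\nu(\bar X)=\pi_\nu(a)+r\int_a^b(\rho-G_\nu(x))\,\mathbb P(X>x)\,dx .$$
On $[a,b]$, $\mathbb P(X>x)$ is a polynomial of degree at most $\ell-1$. By (8), the right side does not depend on $\nu$. Concavity of each $\pi_\nu$ then gives
$$\pi_\mu(\hat q)\ge V(\hat q)\ge V(\mathbb E\bar X)\ge\inf_\nu\mathbb E\,\pi_\nu(\bar X)=\mathbb E\,\pi_\mu(\bar X).\qquad∎$$

**Proof of Lemma 6.** (a) Put $\gamma_t=d_t/d_{t-1}$. We show by induction that $1/(L\ell)\le\gamma_t\le1$, starting from $\gamma_0=1$. This bound implies
$$\frac{d_t}{W_t}=\ell\sqrt{\gamma_t}\ge\ell^{1/3},\qquad b_t-a_t\le2d_{t-1}=\frac{2\ell W_t}{\sqrt{\gamma_t}}\le\ell^2W_t .$$

Assume the bound for $t-1$. The margin used for $k_t$ then satisfies $\xi\le W_{t-1}/\ell$. By the definition of $\alpha$ and $\beta$, some law $\nu_t$, compatible just before this test, has a $\tau$-quantile $z_t$ with
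$$|z_t-k_t|\le2W_{t-1}/\ell. \tag{9}$$

Suppose that $j_t>L$, and say $k_t$ is an upper test. Put $z=\theta+(L-1)W_{t-1}\le z_t$, so that $G_{\nu_t}(z)\le\tau\le F_\mu(\theta)$. Let $k$ be the midpoint of $\theta$ and $z$. Apply Lemma 5(a) to the pairs $(\theta,k)$ and $(k,z)$. Every compatible $\nu$ then satisfies
$$|G_\nu(k)-\tau|\le Cm_0e^{-L/C}\le\eta .$$
The rule would therefore have used step 1 and closed the phase, a contradiction. A lower test is handled symmetrically.

Thus $1/L\le j_t\le L$. Consequently,
$$\gamma_t=\frac{j_t}{\ell\sqrt{\gamma_{t-1}}}\in\Big[\frac1{L\ell},\frac{L^{3/2}}{\sqrt\ell}\Big],\qquad\Big(\frac{W_t}{W_{t-1}}\Big)^2=\gamma_t\gamma_{t-1}\le\frac L\ell .$$
This completes the induction and proves (a).

(b) If $j_t\le4$, use $|G_\nu(x)-\tau|\le m_{t-1}$. Otherwise (9) shows that $z_t$ lies at least $(j_t-2)W_{t-1}$ beyond $x$, on the side of $k_t$. Apply Lemma 5(a) in the frame $I_{t-1}$ to the points $x,z_t$ and the laws $\nu,\nu_t$.

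(c) Let $C_2\ge1$ be the constant in (b), and put $N=\lfloor j_t/(2C_2)\rfloor$. If $N=0$ or $H_t=1$, then $H_t$ is bounded by an absolute constant, and $m_{t+3}\le m_{t-1}$ suffices.

Otherwise $j_t\ge2$ and $j_{t+1}>1/j_t\ge1/L$. Hence $|k_t-\theta|=j_tW_{t-1}$ and $|k_{t+1}-\theta|=j_{t+1}W_t$. Say $k_t$ is an upper test and $k_{t+1}$ a lower test; the other case is the reflection. Put
$$s=\tfrac14\min(j_{t+1},N)\ge\frac1{4L},\qquad z=\theta-2sW_t .$$
By (9), $z_{t+1}\le z$, so $F_{\nu_{t+1}}(z)\ge\tau$. By (a), $4N^3W_t\le W_{t-1}$. Part (b) therefore gives
$$\nu_{t+1}\big((z,z+4N^3W_t)\big)\le G_{\nu_{t+1}}(\theta+W_{t-1})-\tau\le C_2m_{t-1}e^{-2N}.$$
Now apply Lemma 5(b) in the frame $I_t$ to the laws $\mu$ and $\nu_{t+1}$. This yields
$$\mu\big([a_t,b_t)\cap[\theta-sW_t,\theta+sW_t]\big)\le Cm_{t-1}e^{-\sqrt{Ns}/16}.$$

Both ends of $[a_{t+3},b_{t+3}]$ lie within $d_{t+2}$ of $\theta$, and
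$$d_{t+2}\le LW_{t+1}\le L\ell^{-1/3}W_t\le sW_t .$$
So the mass just bounded is at least $m_{t+3}$. Since $Ns\ge H_t/C$, part (c) follows.

(d) Solving the recursion $d_t=j_t\sqrt{d_{t-1}d_{t-2}}/\ell$ gives
$$W_n=\Lambda\,\ell^{-e_{n+1}}\prod_{t=1}^nj_t^{\,\omega_{n+1-t}},\qquad\omega_i=\tfrac23+\tfrac13\big(-\tfrac12\big)^i\in\big[\tfrac12,1\big].$$
Scan the product from $t=1$ upward, using the first applicable case.

- If $j_t\le1$, its factor is at most $1$.
- If $t=n$, its factor is at most $J$.
- If $j_t\le j_{t+1}$, its factor is at most $H_t$.
- Otherwise, take the factors $t$ and $t+1$ together and resume at $t+2$. If their exponents are $\omega$ and $\omega'$, their product is $(j_tj_{t+1})^{\omega'}j_t^{\omega-\omega'}\le H_tJ^{|\omega-\omega'|}$.

We have $\sum_{i\ge0}|\omega_i-\omega_{i+1}|=1$ and $H_t\le J^2$. The whole product is therefore at most
$$J^2\prod_{t<n}H_t\le J^6\prod_{t\le n-3}H_t .$$
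By (c), $\sqrt{H_t}\le C+C\log(m_{t-1}/m_{t+3})$, so $H_t\le C(m_{t-1}/m_{t+3})^{1/80}$. The masses $m_t$ are nonincreasing, and telescoping gives
$$\prod_{t\le n-3}\frac{m_{t-1}}{m_{t+3}}\le\Big(\frac{m_0}{m_n}\Big)^4.$$
This proves (d). ∎

**Proof of Theorem 2.** Regret never exceeds $r$, so the claim for $\ell<\ell_0$ follows by enlarging $C$. Let $\ell\ge\ell_0$, and assume that the rule does not stop early.

In every phase, $J^6\le\ell$ and $m_0/m_n\le\ell^{20}$. Lemma 6(a) and (d) therefore give
$$W_n\le C^{n+1}\Lambda\,\ell^{2-e_{n+1}},\qquad b_n-a_n\le\Lambda\,(C\ell^{-2/3})^{n+1}\ell^4. \tag{10}$$

Suppose $K$ phases close. They are followed by one open phase, which may contain no tests. Counting the closing tests and the initial test at level $1$, the numbers $n+1$ sum to $M$ over these $K+1$ phases.

*Case I: $K\ge1$.* By (4), $\min(u,v)\le\sqrt{uv}\le2^K\ell^{-10K}$. By (10), the final bracket has length at most $(C\ell^{-2/3})^M\ell^{4(K+1)}$. Thus (3) bounds the regret by
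$$r\,2^KC^M\ell^{-2M/3+4-6K}\le r\,(2C)^M\ell^{-e_M}.$$

*Case II: $K=0$.* Here $n=M-1$, $\Lambda=1$ and $m_0\le1$. Put
$$f(q)=\int_\theta^q(G(x)-\tau)\,dx\ge0,$$
and let $q^*\in[a_n,b_n]$ be an optimal order. The regret of $q\in[a_n,b_n]$, divided by $r$, equals
$$f(q)-f(q^*)+(\tau-\rho)(q-q^*)\le f(q)+\ell^{-18}W_n .$$
By Lemma 5(c), for every $X$ supplied by Lemma 4 in the frame $I_n$,
$$\text{regret of }\hat q\le r\,\mathbb Ef(\bar X)+r\,\ell^{-18}W_n. \tag{11}$$
The last term is at most $rC^M\ell^{-e_M}$ by (10). We consider two choices of $X$.

First take $y=\theta$ and $s=0$. Since $f(\bar X)\le m_n|X-\theta|$, we get $\mathbb Ef(\bar X)\le Cm_nW_n$.

Second, if $J>1$, choose $t$ with $j_t=J$. Take $s=J$, and take $y$ at distance $JW_n$ from $\theta$ on the side of $k_t$. When $|X-y|<JW_n$, the point $\bar X$ lies on that side and within $2JW_n\le W_{t-1}$ of $\theta$. Lemma 6(b) then gives $f(\bar X)\le CJW_ne^{-J/C}$. On the complementary event, $f(\bar X)\le|X-\theta|\le2|X-y|$. Lemma 4 now yields
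$$\mathbb Ef(\bar X)\le CW_ne^{-J/C}.$$
If $J=1$, the first choice already satisfies this bound.

Take the better of the two choices, and use $\min(x,y)\le x^{1/20}y^{19/20}$ together with Lemma 6(d):
$$\mathbb Ef(\bar X)\le CW_n\,m_n^{1/20}e^{-J/C}\le C^M\ell^{-e_M}J^6e^{-J/C}.$$
Since $J^6e^{-J/C}$ is bounded by an absolute constant, (11) completes the proof. ∎

**Proof of Proposition 1.** *Upper bound.* Test the levels $i/M$ for $i=1,\dots,M$. An optimal order $q^*$ lies between two consecutive known levels. For $\ell\ge\ell_0$, use the frame centered at $q^*$ with $d=d'=1/M$. Lemma 4, with $y=q^*$ and $s=0$, and Lemma 5(c) bound the regret of $\hat q$ by
$$r\,\mathbb E|X-q^*|\le\frac{Cr}{M\ell}.$$
For smaller $\ell$, (1) gives the bound $r/M$, which suffices.

*Lower bound.* By monotonicity we may assume $\ell\ge\ell_0$. Take the $2M$ disjoint frames with centers $(2i-1)/(4M)$ and $d=d'=1/(8M)$, each with the law (7). Draw demand uniformly from their $4M$ children.

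For any $M$ levels, at least $M$ of the frames contain no level. The two children of such a frame give identical reports, and the resulting order misses at least one of their intervals. By (2), the expected regret is at least
$$\frac14\cdot\frac{rp}6\cdot\frac{\epsilon}{32M\ell},\qquad p=\min(\rho,1-\rho).$$
Conditioning on the policy's randomness extends this to randomized policies. ∎
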